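# Global Convergence of Steepest Descent for Smooth Coupled FBSDEs via an Auxiliary Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cvitanić and Zhang proposed to solve a coupled FBSDE by steepest descent on the mean square terminal mismatch, the loss now used in the deep BSDE method. They proved convergence for a class of scalar equations without drift. We show that their method can be trapped already in dimension two, and that one additional control repairs it in every dimension. This control multiplies an independent Brownian motion with a large constant drift, and it vanishes at the solution. We assume bounded smooth coefficients, truncated away from the range of $(Y,Z)$, a diffusion coefficient independent of $Z$, and a bounded decoupling field with three bounded derivatives. The enlarged loss then satisfies a Polyak–Łojasiewicz inequality on the whole space of adapted controls. No monotonicity, weak coupling or short horizon is needed, and the constants depend on the dimensions only through the assumed bounds. Steepest descent therefore converges at a polynomial rate. A variant with periodic regression converges geometrically, up to the error of the regression, and is Markovian in a dimension independent of the accuracy. All results are in continuous time with exact gradients.

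**Keywords:** Forward-backward SDEs, steepest descent, deep BSDE method, Polyak–Łojasiewicz inequality, spurious stationary points.

**Mathematics Subject Classification.** Primary: 60H35; Secondary: 60H10, 93E20, 90C26.

## 1 Introduction

This paper concerns the coupled forward-backward SDE (FBSDE)

$$
\begin{cases}
X_t=x+\int_0^t b(s,X_s,Y_s,Z_s)ds+\int_0^t\sigma(s,X_s,Y_s)dW_s;\\
Y_t=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)ds-\int_t^T Z_sdW_s,
\end{cases}\tag{1.1}
$$

where $X$, $Y$ and the Brownian motion $W$ have arbitrary dimensions $d,m,n$. The four step scheme [15] associates with it the parabolic system

$$
\begin{cases}
u_t+\frac12u_{xx}:\sigma\sigma^*(t,x,u)+u_xb(t,x,u,u_x\sigma)+f(t,x,u,u_x\sigma)=0;\\
u(T,x)=g(x),
\end{cases}\tag{1.2}
$$

whose solution decouples (1.1) through

$$
Y_t=u(t,X_t),\qquad Z_t=u_x(t,X_t)\sigma(t,X_t,Y_t).\tag{1.3}
$$

One can avoid the PDE by treating $(Y_0,Z)$ as a control, running both equations forward, and minimizing $V=\frac12E|Y_T-g(X_T)|^2$. Ma–Yong [16] used control problems of this kind to study solvability. Cvitanić–Zhang [8] turned the idea into an algorithm, namely steepest descent on $V$. Their convergence proof rests on the inequality

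$$
V\le K\|\nabla V\|^2,\tag{1.4}
$$

now usually named after Polyak [18] and Łojasiewicz. They established it when all processes are scalar, $b=0$, and $f$ is independent of $Z$. They left two problems open: to reach high dimensions, and to find a Markovian version of the algorithm.

The same loss is the basis of the deep BSDE method of E–Han–Jentzen [10]. For coupled equations, the theory of that method consists mainly of a posteriori estimates. Han–Long [11] and Negyesi–Huang–Oosterlee [17] proved such estimates under weak coupling or monotonicity conditions, and Bender–Flierl [4] recently replaced those conditions by smoothness. These results show that a small loss gives a small error. They do not show that descent makes the loss small. Andersson–Andersson–Oosterlee [1], [2] reported numerical failures, and in [2] they proposed adding the losses of several equivalent FBSDEs. Cheng–Li–Xiong [7] suppress the gradient through the forward equation and obtain conditional convergence. The Markovian iterations of Bender–Zhang [5] and Huang–Oosterlee [12] do not use the loss, and are proved to converge under weak coupling, monotonicity or contraction conditions. We know of no version of (1.4) for general multidimensional, strongly coupled equations.

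We first show that (1.4) is false in that generality. It fails for $d=n=2$ and $m=1$, with all the other hypotheses of [8] retained, and the algorithm of [8] can be stationary at its starting point (Theorem 2.5).

Our main result is that a small change in the control problem restores (1.4). Let $B$ be a scalar Brownian motion independent of $W$, and add to the equation for $Y$ the term

$$
\int_0^t v_s\,(dB_s-\kappa\,ds),
$$

where $v$ is a new control and $\kappa$ is a constant. The minimizer is unchanged, with $v=0$. Under Assumption 1.1 below, and for $\kappa$ large enough, we prove the following.

- Inequality (1.4) holds at every adapted square integrable control (Theorem 3.1). Thus the solution of (1.1) is the only stationary point. It is also the only one among bounded smooth feedback controls in $(X,Y)$ (Corollary 5.5).
- Steepest descent converges at a polynomial rate from every control whose terminal mismatch has a fourth moment (Theorem 4.2).
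- With a regression after every $\ell$ steps, the convergence is geometric up to the error of the regression. Each step is then a decoupled Markovian problem whose dimension does not depend on the accuracy (Theorem 5.2 and Proposition 5.4).

The proof in [8] derives (1.4) from the well-posedness of the adjoint FBSDE with arbitrary bounded random coefficients. By our counterexample, this route is closed in higher dimensions. We use instead the fact that the terminal value of the adjoint process is the mismatch itself, so the adjoint process determines the size of $Y-u(t,X)$. The adjoint system decouples when this difference is small, and also when it is large. The new term gives the adjoint process volatility $\kappa$, which leaves little time for the range in between. That noise can restore uniqueness for FBSDEs is a familiar principle [9], [15]. Here the noise acts on the adjoint equation. The weight $e^{\kappa^2(T-t)}$ in our estimates is the one known from mean-variance portfolio selection [20].

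We do not treat time discretization, sampling error, or stationary points created by a finite parametrization. Our threshold for $\kappa$ and our constants are far too large to guide practical tuning.

Vectors, matrices and arrays carry the Euclidean norm. Derivatives of the coefficients are measured as linear or bilinear maps between these spaces, and $*$ denotes the adjoint. The following is in force throughout.

**Assumption 1.1** *There is a constant $L\ge1$ with the following properties.*

*(i) $b,\sigma,f$ are continuous, and $C^2$ in $(x,y,z)$. Their first and second derivatives in $(x,y,z)$, the norms $|b|,|f|$, and the operator norm of $\sigma$ are bounded by $L$.*

*(ii) System (1.2) has a solution $u\in C^{1,2}$ which is $C^3$ in $x$, and $|u|,|u_x|,|u_{xx}|,|u_{xxx}|\le L$.*

*(iii) The derivatives of $b,\sigma,f$ in $y$ and $z$ vanish for $|y|\ge L$. Those in $z$ also vanish for $|z|\ge L$.*

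Condition (ii) is classical when the data are smooth and bounded with bounded derivatives and $\sigma$ is uniformly nondegenerate [14], [15]. We make no other use of nondegeneracy, and the algorithms do not use $u$.

Condition (iii) can always be arranged by truncation. Suppose (i) and (ii) hold with a constant $L_0$, and let $\chi$ be a smooth radial cutoff equal to $1$ on the ball of radius $L_0^2$. Replace the arguments $(y,z)$ of the coefficients by $(\chi(y)y,\chi(y)\chi(z)z)$. This changes neither $u$ nor the solution of (1.1), and Assumption 1.1 then holds with $L$ depending only on $L_0$.

We write $(X,Y,Z)$ for the solution given by (1.3). Two kinds of generic constants appear, and the difference matters: **$C,c>0$ depend only on $L,T$, while $K$ may also depend on $\kappa$.** None of them depends on $d,m,n,x$ or on the control.

Let $\mathbf F$ be the augmented filtration of $\mathbf W=(W,B)$, and put $E_\tau=E\{\cdot|\mathcal F_\tau\}$. We use the standard SDE and BSDE estimates in the following form (see [6], [19]). They are dimension free because the Burkholder–Davis–Gundy inequality holds in Hilbert spaces.

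**Lemma 1.2** *Let $p\ge2$, let $\tau\le\tau'\le T$ be stopping times, and let $dS=\alpha\,dt+\beta\,d\mathbf W$ on $[\tau,\tau']$, with $\sup|S|$ and $\beta$ square integrable. All suprema and integrals are over $[\tau,\tau']$.*

*(i) If $|\alpha|\le A|S|+\alpha^0$ and $|\beta|\le A|S|+\beta^0$, then*
$$E_\tau\sup|S|^p\le C'E_\tau\Big\{|S_\tau|^p+\Big(\int\alpha^0dt\Big)^p+\Big(\int|\beta^0|^2dt\Big)^{p/2}\Big\}.$$

*(ii) If $|\alpha|\le A(|S|+|\beta|)+\alpha^0$, then*
$$E_\tau\Big\{\sup|S|^p+\Big(\int|\beta|^2dt\Big)^{p/2}\Big\}\le C'E_\tau\Big\{|S_{\tau'}|^p+\Big(\int\alpha^0dt\Big)^p\Big\}.$$

*Here $\alpha^0,\beta^0\ge0$ are adapted, and $C'$ depends only on $p$ and an upper bound for $(A+A^2)(\tau'-\tau)$.*

Section 2 sets up the control problem and gives the counterexample. Section 3 proves the gradient inequality. Section 4 deduces convergence, and Section 5 contains the Markovian results.

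## 2 The Enlarged Control Problem

### 2.1 The Loss and Its Gradient

Fix $\kappa\ge0$. A control is a triple $\xi=(y,z,v)$, where $y\in\mathbb R^m$ and $z,v$ are progressively measurable with values in $\mathbb R^{m\times n}$ and $\mathbb R^m$. Set

$$
\|\xi\|_{\mathcal H^p}^p\triangleq|y|^p+E\Big(\int_0^T[|z_t|^2+|v_t|^2]dt\Big)^{p/2}.
$$

We work in the Hilbert space $\mathcal H=\mathcal H^2$, with norm $\|\cdot\|$. For $\xi\in\mathcal H$ let

$$
\begin{cases}
X^\xi_t=x+\int_0^tb(s,X^\xi_s,Y^\xi_s,z_s)ds+\int_0^t\sigma(s,X^\xi_s,Y^\xi_s)dW_s;\\
Y^\xi_t=y-\int_0^tf(s,X^\xi_s,Y^\xi_s,z_s)ds+\int_0^tz_sdW_s+\int_0^tv_s(dB_s-\kappa\,ds),
\end{cases}\tag{2.1}
$$

and

$$
\Phi(\xi)\triangleq Y_T^\xi-g(X_T^\xi),\qquad V(\xi)\triangleq\tfrac12E|\Phi(\xi)|^2.
$$

Clearly $V(Y_0,Z,0)=0$. The problem of [8] is obtained by taking $v=0$ and $z$ adapted to $W$.

With all derivatives evaluated along (2.1), the adjoint BSDE is

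$$
\begin{cases}
d\bar Y=[f_y^*\bar Y+b_y^*\tilde Y+\sigma_y^*\tilde Z]dt+\bar ZdW+\bar UdB, & \bar Y_T=\Phi(\xi);\\
d\tilde Y=-[f_x^*\bar Y+b_x^*\tilde Y+\sigma_x^*\tilde Z]dt+\tilde ZdW+\tilde UdB, & \tilde Y_T=g_x^*\Phi(\xi).
\end{cases}\tag{2.2}
$$

For a given $\xi$, (2.1)–(2.2) is a decoupled FBSDE.

**Lemma 2.1** *$V$ is locally Lipschitz and Gâteaux differentiable on $\mathcal H$, with*

$$
\nabla V(\xi)=\big(\bar Y_0,\ \bar Z-f_z^*\bar Y-b_z^*\tilde Y,\ \bar U-\kappa\bar Y\big).\tag{2.3}
$$

*For $p=2,4$ and $\xi,\Delta\xi\in\mathcal H$,*

$$
\|\Phi(\xi+\Delta\xi)-\Phi(\xi)\|_{L^p}\le K\|\Delta\xi\|_{\mathcal H^p},\qquad \|\nabla V(\xi)\|_{\mathcal H^p}\le K\|\Phi(\xi)\|_{L^p}.\tag{2.4}
$$

*If $\Delta\xi\in\mathcal H^4$, then*

$$
V(\xi+\Delta\xi)\le V(\xi)+\langle\nabla V(\xi),\Delta\xi\rangle+K\|\Delta\xi\|^2+K\sqrt{V(\xi)}\,\|\Delta\xi\|_{\mathcal H^4}^2.\tag{2.5}
$$

*Proof.* Write $\Delta\xi=(\Delta y,\Delta z,\Delta v)$, and let $\Delta S$ be the resulting increment of the state $(X^\xi,Y^\xi)$. Lemma 1.2(i) gives $E\sup|\Delta S|^p\le K\|\Delta\xi\|^p_{\mathcal H^p}$. This proves the first estimate in (2.4) and the local Lipschitz property.

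Let $\nabla S=(\nabla X,\nabla Y)$ start from $(0,\Delta y)$ and solve

$$
\begin{aligned}
d\nabla X&=[b_x\nabla X+b_y\nabla Y+b_z\Delta z]dt+[\sigma_x\nabla X+\sigma_y\nabla Y]dW,\\
d\nabla Y&=-[f_x\nabla X+f_y\nabla Y+f_z\Delta z+\kappa\Delta v]dt+\Delta z\,dW+\Delta v\,dB.
\end{aligned}
$$

The first derivatives of the coefficients are bounded and continuous. By dominated convergence, $\nabla S$ is therefore the directional derivative of the state in $L^2$. The directional derivative of $V$ is then $E\{\bar Y_T\cdot\nabla Y_T-\tilde Y_T\cdot\nabla X_T\}$. By Itô's formula, the drift of $\bar Y\cdot\nabla Y-\tilde Y\cdot\nabla X$ is

$$
(\bar Z-f_z^*\bar Y-b_z^*\tilde Y):\Delta z+(\bar U-\kappa\bar Y)\cdot\Delta v.
$$

This proves (2.3), and Lemma 1.2(ii) gives the second estimate in (2.4).

Finally, $\Delta S-\nabla S$ solves a linear SDE started at zero. Its source terms are bounded by $C(|\Delta S|^2+|\Delta z|^2)$ in the drift and by $C|\Delta S|^2$ in the diffusion. Hence the first order Taylor remainder of $\Phi$ has $L^2$ norm at most $K\|\Delta\xi\|_{\mathcal H^4}^2$. Expanding the square in $V(\xi+\Delta\xi)$ gives (2.5). ∎

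### 2.2 A Change of Variables

As in [8, Theorem 2.1], we measure the deviation from (1.3) by

$$
\hat Y_t\triangleq Y^\xi_t-u(t,X_t^\xi),\qquad \hat z_t\triangleq z_t-u_x(t,X_t^\xi)\sigma(t,X^\xi_t,Y_t^\xi).
$$

For $\varphi=b,\sigma,f$ put $\varphi^u(t,x,y,z)\triangleq\varphi(t,x,u+y,z+u_x\sigma(t,x,u+y))$, and define

$$
\hat b\triangleq b^u,\qquad\hat\sigma\triangleq\sigma^u,\qquad\hat f\triangleq f^u+u_t+u_x\hat b+\tfrac12u_{xx}:\hat\sigma\hat\sigma^*.
$$

By Itô's formula, with the coefficients evaluated at $(t,X_t^\xi,\hat Y_t,\hat z_t)$,

$$
dX^\xi=\hat b\,dt+\hat\sigma\,dW,\qquad d\hat Y=-\hat f\,dt+\hat z\,dW+v(dB-\kappa\,dt),\qquad\hat Y_T=\Phi(\xi).\tag{2.6}
$$

This is a system of the form (2.1) with terminal function zero.

**Lemma 2.2** *The functions $\hat b,\hat\sigma,\hat f$ are $C^1$ in $(x,y,z)$, with derivatives bounded by $C$. Moreover,*

$$
|\hat f|+|\hat f_x|\le C\min(1,|y|+|z|);\tag{2.7}
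$$
$$
\hat b_y=0,\quad\hat b_z=0,\quad\hat\sigma_y=0\qquad\text{for }|y|\ge2L;\tag{2.8}
$$
$$
|\hat f-\hat f_yy-\hat f_zz|\le C.\tag{2.9}
$$

*Proof.* The first derivatives of the map $(x,y,z)\mapsto(x,u+y,z+u_x\sigma(t,x,u+y))$ are bounded and Lipschitz, with constant $C$. The same is therefore true of the first derivatives of $f^u,\hat b,\hat\sigma$ and $\hat a\triangleq\hat\sigma\hat\sigma^*$. By Assumption 1.1(iii), their derivatives in $(y,z)$ vanish for $|y|\ge2L$, and those in $z$ vanish for $|z|\ge L+L^2$. In particular (2.8) holds.

Write $[\varphi]\triangleq\varphi(t,x,y,z)-\varphi(t,x,0,0)$. For $\varphi=f^u,\hat b,\hat a$ we have

$$|[\varphi]|+|[\varphi_x]|\le C\min(1,|y|+|z|).$$

For $[\hat a]$, the uniform bound follows by integrating $\hat a_y$ along a ray. By (1.2),

$$
\hat f=[f^u]+u_x[\hat b]+\tfrac12u_{xx}:[\hat a].
$$

This gives (2.7) and the regularity of $\hat f$. It also shows that $\hat f_y=0$ for $|y|\ge 2L$ and $\hat f_z=0$ for $|z|\ge L+L^2$, whence (2.9). ∎

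Define the error of a control by

$$
\mathcal E(\xi)\triangleq E\Big\{\sup_{t\le T}\big[|X^\xi_t-X_t|^2+|Y^\xi_t-Y_t|^2\big]+\int_0^T\big[|z_t-Z_t|^2+|v_t|^2\big]dt\Big\},
$$

and set

$$\pi_t\triangleq e^{\kappa^2(T-t)}.$$

The first assertion below is the a posteriori estimate of [8], with essentially the same proof; see also [3], [4].

**Lemma 2.3** *We have $\mathcal E(\xi)\le KV(\xi)$, and for every $t$,*

$$
|\hat Y_t|^2+E_t\int_t^T|\hat z_s|^2ds\le C\pi_tE_t|\hat Y_T|^2.\tag{2.10}
$$

*Proof.* By (2.7) and Lemma 1.2(ii),
$$E\Big\{\sup_t|\hat Y_t|^2+\int_0^T[|\hat z_t|^2+|v_t|^2]dt\Big\}\le KV(\xi).$$
The process $X$ solves the first equation in (2.6) with $(\hat Y,\hat z)$ replaced by $(0,0)$. So Lemma 1.2(i) gives $E\sup|X^\xi-X|^2\le KV(\xi)$. The bound on $\mathcal E$ follows from (1.3).

By (2.7), the drift of $|\hat Y|^2$ satisfies

$$
-2\hat Y\cdot\hat f+|\hat z|^2+|v-\kappa\hat Y|^2-\kappa^2|\hat Y|^2\ge\tfrac12|\hat z|^2-(\kappa^2+C)|\hat Y|^2.
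$$

Itô's formula for $e^{(\kappa^2+C)(s-t)}|\hat Y_s|^2$ now gives (2.10). ∎

Let $(P,Q)$ be the adjoint pair $(\bar Y,\tilde Y)$ of the system (2.6), and let $(P_0,\gamma,\gamma')$ be the corresponding expression (2.3). Then (2.2) reads

$$
\begin{cases}
dP=[\hat f_y^*P+\hat b_y^*Q+\hat\sigma_y^*R]dt+[\hat f_z^*P+\hat b_z^*Q+\gamma]dW+[\kappa P+\gamma']dB;\\
dQ=-[\hat f_x^*P+\hat b_x^*Q+\hat\sigma_x^*R]dt+R\,dW+R'dB;\\
P_T=\hat Y_T,\qquad Q_T=0.
\end{cases}\tag{2.11}
$$

**Lemma 2.4** *We have $\|(P_0,\gamma,\gamma')\|\le K\|\nabla V(\xi)\|$.*

*Proof.* For any $\hat\xi=(\hat Y_0,\hat z,v)\in\mathcal H$, solve the two SDEs in (2.6) forward and set

$$\Psi(\hat\xi)\triangleq(\hat Y_0+u(0,x),\ \hat z+u_x\hat\sigma,\ v).$$

This undoes the change of variables, so $V(\Psi(\hat\xi))=\frac12E|\hat Y_T|^2$. The proof of (2.3) used only bounded continuous first derivatives. By Lemma 2.2 it applies to (2.6). It shows that $\nabla(V\circ\Psi)=(P_0,\gamma,\gamma')$, and that $\Psi$ is $K$-Lipschitz and Gâteaux differentiable. The chain rule holds because $V$ is locally Lipschitz, and it gives the claim. ∎

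### 2.3 A Trap in Dimension Two

In this subsection $\kappa=0$. If $v=0$ and $z$ is adapted to $W$, then the gradient (2.3) has the same two properties. So the following result covers the original method of [8], which starts from $\xi=0$. For $r>0$, let $\mathcal O_r$ be the set of controls with

$$
\Big\|\sup_{t\le T}\Big|y+\int_0^tz_sdW_s+\int_0^tv_sdB_s\Big|\Big\|_{L^\infty}<r.
$$

**Theorem 2.5** *Let $\kappa=0$, $d=n=2$, $m=1$, $T=2$, $x=0$, $b=0$ and $g\equiv-1$. There are $r>0$ and smooth functions $\sigma(t,x,y)$, $f(t,x,y)$, bounded together with all their derivatives, such that $\sigma$ is uniformly nondegenerate, Assumption 1.1 holds, $V(0)\ge\frac38$, and*

$$
V(\xi)=V(0)+\tfrac12\|\xi\|^2,\qquad\nabla V(\xi)=\xi\qquad\text{for all }\xi\in\mathcal O_r.
$$

*In particular (1.4) fails. Steepest descent started in $\mathcal O_r$, with steps $\lambda_k\in(0,1]$ such that $\sum\lambda_k=\infty$, converges to the spurious stationary point $0$.*

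*Proof.* *Step 1.* We construct the coefficients. The function

$$
\phi(t,x)\triangleq e^{t/2}(\cos x_1+\cos x_2)+e^t\cos(x_1+x_2)
$$

satisfies $\phi_t+\frac12\Delta\phi=0$. Its Hessian could vanish only if all three cosines vanished, which is impossible. By periodicity, $|\phi_{xx}|$ is bounded away from zero.

Choose smooth functions $\theta,\beta,\chi$ as follows:

- $\theta=1$ on $[0,1]$ and $\theta(2)=0$;
- $\beta$ is supported in $(0,1)$ and $\int\beta\,dt=1$;
- $0\le\chi\le1$, $\chi=1$ on $[-\frac38,\frac38]$, and $\chi=0$ outside $[-\frac12,\frac12]$.

Fix $\epsilon>0$ with $\epsilon\int_0^2|\theta'(t)|\sup_x|\phi(t,x)|dt\le\frac18$. This forces $3\epsilon\le\frac18$. Define

$$
f\triangleq-\epsilon\,\theta'(t)\phi(t,x)\frac{\chi(y)}{1+y},\qquad
\sigma\triangleq\Big(I+\frac2\epsilon\,\beta(t)\,y\,\chi\Big(\frac y{3r}\Big)\frac{\phi_{xx}}{|\phi_{xx}|^2}\Big)^{1/2},
$$

where $r\le\frac18$ is so small that $\frac12I\le\sigma^2\le2I$. Since $f(t,x,-1)=0$, Assumption 1.1 holds with $u\equiv-1$.

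*Step 2.* Let $\xi\in\mathcal O_r$. On $[0,1]$ we have $f=0$, so there $Y^\xi$ is a martingale bounded by $r$. Since $\int_0^2|f|dt\le\frac14$, we have $|Y^\xi|\le\frac38$ on $[0,2]$. Thus each cutoff equals $1$ wherever it matters. By Itô's formula, the process

$$\tfrac12(1+Y_t^\xi)^2-\epsilon\,\theta(t)\phi(t,X^\xi_t)$$

has drift $\frac12(|z_t|^2+|v_t|^2)-\beta(t)Y^\xi_t$. Its terminal value is $\frac12|\Phi(\xi)|^2$. Therefore

$$
V(\xi)=\tfrac12(1+y)^2-3\epsilon+\tfrac12E\int_0^2[|z_t|^2+|v_t|^2]dt-y=\tfrac12-3\epsilon+\tfrac12\|\xi\|^2.
$$

We may differentiate this identity in any direction belonging to $\bigcup_{r'>0}\mathcal O_{r'}$. By martingale representation these directions are dense in $\mathcal H$, so $\nabla V(\xi)=\xi$. A descent step thus multiplies $\xi$ by $1-\lambda_k$, and the last assertion follows. ∎

## 3 The Gradient Inequality

The main result of the paper is the following.

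**Theorem 3.1** *Under Assumption 1.1, there is $\kappa_0$, depending only on $L$ and $T$, such that for every $\kappa\ge\kappa_0$,*

$$
V(\xi)\le K\|\nabla V(\xi)\|^2\qquad\text{for all }\xi\in\mathcal H.\tag{3.1}
$$

*The constant $K$ depends only on $L,T,\kappa$. In particular, $(Y_0,Z,0)$ is the only stationary point of $V$.*

We fix $\xi$ and study (2.11). We shall show that, up to errors controlled by $(\gamma,\gamma')$, the process $P$ nearly solves its equation with $Q$ and $R$ deleted.

### 3.1 The Decoupled Flows

For a stopping time $\tau\le T$, write

$$
\|\zeta\|_\tau\triangleq(E_\tau|\zeta|^2)^{1/2},\qquad\eta_\tau\triangleq\Big(E_\tau\int_\tau^T[|\gamma_s|^2+|\gamma'_s|^2]ds\Big)^{1/2}.
$$

We repeatedly use that $\|\eta_{\tau'}\|_\tau\le\eta_\tau$ for $\tau\le\tau'$.

For $\mathcal F_\tau$-measurable $p\in\mathbb R^m$ and $a\in\mathbb R^d$, let $G_s=\Gamma_{\tau,s}p$ and $H_s=J_{\tau,s}a$ solve

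$$
\begin{aligned}
dG&=\hat f_y^*G\,ds+(\hat f_z^*G)dW+\kappa G\,dB,&G_\tau&=p;\\
dH&=\hat b_xH\,ds+(\hat\sigma_xH)dW,&H_\tau&=a.
\end{aligned}
$$

**Lemma 3.2** *Let $|a|=1$, $0\le q\le3$ and $0\le r\le4$. On $\{\tau\le s\}$,*

$$
E_\tau\big\{|J_{\tau,s}a|^r|\Gamma_{\tau,s}p|^q\big\}\le e^{[\frac12q(q-1)\kappa^2+C](s-\tau)}|p|^q.\tag{3.2}
$$

*Moreover,*

$$
c\,\pi_\tau|p|^2\le E_\tau|\Gamma_{\tau,T}p|^2\le C\pi_\tau|p|^2.\tag{3.3}
$$

*Proof.* Write $G=\rho\tilde G$, where $\rho_s=\exp(\kappa(B_s-B_\tau)-\frac12\kappa^2(s-\tau))$. Then $\tilde G$ solves the equation for $G$ without the $dB$ term. We have

$$\rho_s^q=e^{\frac12q(q-1)\kappa^2(s-\tau)}\exp\big(q\kappa(B_s-B_\tau)-\tfrac12q^2\kappa^2(s-\tau)\big).$$

The last factor is a Girsanov density under which $W$ remains an $\mathbf F$-Brownian motion. Under the new measure, Itô's formula shows that the moments of $\tilde G$ and $H$ up to order eight grow by a factor at most $e^{C(s-\tau)}$. The Cauchy–Schwarz inequality gives (3.2), which contains the upper bound in (3.3). The lower bound holds because the drift of $|G|^2$ is at least $(\kappa^2-C)|G|^2$. ∎

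Assume $\kappa^2\ge\max(1,1/T)$, and set

$$
N\triangleq\lceil\kappa^2T\rceil,\qquad h\triangleq T/N,\qquad t_i\triangleq ih.
$$

Then $\frac12\le\kappa^2h\le1$. Hence, on an interval of length at most $h$, Lemma 1.2 applies to our equations with constants independent of $\kappa$. Below, "for small $h$" means for $h$ less than a threshold depending only on $L,T$. These finitely many thresholds determine $\kappa_0$. In subscripts we abbreviate $t_i$ by $i$.

We prove by backward induction on $i$ that

$$
\Big\|\sup_{t_i\le s\le t_{i+1}}|P_s-\Gamma_{i,s}P_i|\Big\|_i\le h^{9/8}|P_i|+K\eta_i.\tag{$\mathrm A_i$}
$$

The constant $K$ may grow at each step. This is harmless, since $N$ depends only on $\kappa$ and $T$. The coefficient of $|P_i|$ is the same at every step.

### 3.2 Estimates at the Grid Points

**Lemma 3.3** *Let $0\le i\le N$, and suppose $(\mathrm A_j)$ holds for $i\le j<N$. Then, for small $h$ and with $C$ independent of $i$,*

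$$
\|P_T-\Gamma_{i,T}P_i\|_i\le Ch^{1/8}\sqrt{\pi_i}\,|P_i|+K\eta_i;\tag{3.4}
$$
$$
|Q_i|\le C|P_i|+K\eta_i;\tag{3.5}
$$
$$
|Q_i|\le Ch^{3/4}\sqrt{\pi_i}\,|P_i|^{3/2}+K\eta_i.\tag{3.6}
$$

*Proof.* All three estimates are trivial for $i=N$. Let $i<N$.

*Step 1.* By (3.2) and $(\mathrm A_j)$, we have $\|P_{j+1}\|_j\le e^{(\kappa^2/2+C)h}|P_j|+K\eta_j$. Iterating,

$$
\sqrt{\pi_k}\,\|P_k\|_j\le C\sqrt{\pi_j}\,|P_j|+K\eta_j,\qquad i\le j\le k\le N.\tag{3.7}
$$

By the flow property,

$$
P_T-\Gamma_{i,T}P_i=\sum_{j=i}^{N-1}\Gamma_{j+1,T}\big(P_{j+1}-\Gamma_{j,j+1}P_j\big).
$$

By (3.3), $(\mathrm A_j)$ and (3.7), each term has $\|\cdot\|_i$-norm at most $Ch^{9/8}\sqrt{\pi_i}|P_i|+K\eta_i$. There are at most $T/h$ terms, so (3.4) follows.

*Step 2.* Fix $i\le j<N$. Choose an $\mathcal F_{t_j}$-measurable unit vector $a$ with $a\cdot Q_j=|Q_j|$, and let $H_s=J_{j,s}a$. The drift of $H\cdot Q$ is $-H\cdot\hat f_x^*P$. Hence

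$$
|Q_j|\le E_j\{|H_{j+1}||Q_{j+1}|\}+I_j,\qquad I_j\triangleq E_j\int_{t_j}^{t_{j+1}}|H_s||\hat f_x||P_s|ds.\tag{3.8}
$$

From $(\mathrm A_j)$ and (3.2) we get

$$
I_j\le Ch|P_j|+K\eta_j,\qquad E_j\{|H_{j+1}||P_{j+1}|\}\le e^{Ch}|P_j|+K\eta_j.
$$

The second bound uses (3.2) with $q=r=1$, where the term in $\kappa^2$ is absent. Consequently, a bound $|Q_{j+1}|\le A|P_{j+1}|+K\eta_{j+1}$ implies

$$|Q_j|\le(e^{Ch}A+Ch)|P_j|+K\eta_j.$$

Starting from $Q_N=0$ and iterating at most $T/h$ times, we obtain (3.5) at every $t_j$ with $j\ge i$.

*Step 3.* Let $\Omega_j\triangleq\{\eta_j\le\epsilon|P_j|\}\in\mathcal F_{t_j}$. By $(\mathrm A_j)$ and (3.7), we can choose $\epsilon=\epsilon(L,T,\kappa)>0$ so that on $\Omega_j$,

$$
\Big\|\sup_{t_j\le s\le t_{j+1}}|P_s-\Gamma_{j,s}P_j|\Big\|_j\le2h|P_j|,\qquad\|P_T\|_j\le C\sqrt{\pi_j}\,|P_j|.\tag{3.9}
$$

We derive two estimates on this event.

First, $|\hat f_x|^4\le C(|\hat Y|^2+|\hat z|^2)$ by (2.7). Since $\hat Y_T=P_T$, estimates (2.10) and (3.9) yield

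$$
E_j\int_{t_j}^{t_{j+1}}|\hat f_x|^4ds\le C\pi_j\|P_T\|_j^2\le C\pi_j^2|P_j|^2.
$$

Hölder's inequality with exponents $4,4,2$ then gives

$$
I_j\le Ch^{1/4}\cdot(\pi_j|P_j|)^{1/2}\cdot h^{1/2}|P_j|\le C_0h^{3/4}\sqrt{\pi_j}\,|P_j|^{3/2},\tag{3.10}
$$

where $C_0$ depends only on $L,T$.

Second, put $\zeta=P_{j+1}-\Gamma_{j,j+1}P_j$. By Hölder's inequality, $E_j\{|H_{j+1}||\zeta|^{3/2}\}\le C\|\zeta\|_j^{3/2}$. Apply Minkowski's inequality with weight $|H_{j+1}|$, and use (3.9) and (3.2) with $q=\frac32$, $r=1$. This gives

$$
\big(E_j\{|H_{j+1}||P_{j+1}|^{3/2}\}\big)^{2/3}\le\big(e^{(\kappa^2/4+C)h}+Ch\big)|P_j|.
$$

Now $\sqrt{\pi_{j+1}}=e^{-\kappa^2h/2}\sqrt{\pi_j}$ and $\kappa^2h\ge\frac12$. So for small $h$,

$$
\sqrt{\pi_{j+1}}\,E_j\{|H_{j+1}||P_{j+1}|^{3/2}\}\le e^{-\kappa^2h/8+Ch}\sqrt{\pi_j}\,|P_j|^{3/2}\le e^{-1/32}\sqrt{\pi_j}\,|P_j|^{3/2}.\tag{3.11}
$$

*Step 4.* Let $A_0\triangleq C_0/(1-e^{-1/32})$. We claim that for $j=N,\dots,i$,

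$$|Q_j|\le A_0h^{3/4}\sqrt{\pi_j}\,|P_j|^{3/2}+K\eta_j.$$

This is clear for $j=N$. Suppose it holds for $j+1$. On $\Omega_j$ it follows for $j$ from (3.8), (3.10) and (3.11), because $e^{-1/32}A_0+C_0=A_0$. Outside $\Omega_j$ we have $|P_j|\le\eta_j/\epsilon$, so Step 2 gives $|Q_j|\le K\eta_j$. This proves the claim, and hence (3.6). ∎

### 3.3 The Induction Step

Estimate (3.6) shows that $Q$ is small relative to $P$ when $\pi|P|$ is bounded. We now show that $\pi|P|$ is indeed bounded, up to an error $K\eta$, at the first time in each interval when $Q$ can act on $P$.

**Lemma 3.4** *Let $0\le i<N$, and suppose (3.4)–(3.6) hold at $t_{i+1}$. Then $(\mathrm A_i)$ holds for small $h$.*

*Proof.* Write $t=t_i$ and $t'=t_{i+1}$, and define

$$
\tau\triangleq\inf\{s\ge t:|\hat Y_s|\le2L\}\wedge t',\qquad D_s\triangleq P_s-\Gamma_{\tau,s}P_\tau,\qquad\delta\triangleq\Big\|\sup_{\tau\le s\le t'}|D_s|\Big\|_\tau.
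$$

The random variable $\delta$ is a.s. finite, and $\|\sup_{[\tau,t']}|P|\|_\tau\le C|P_\tau|+\delta$.

*Step 1.* We begin with a rough bound. Apply Lemma 1.2(i) to $D$ and Lemma 1.2(ii) to $Q$ on $[\tau,t']$. Together with the Cauchy–Schwarz inequality in time, this gives

$$
\begin{aligned}
\delta^2&\le ChE_\tau\Big\{\sup_{[\tau,t']}|Q|^2+\int_\tau^{t'}|R_s|^2ds\Big\}+C\eta_\tau^2\\
&\le Ch\Big[\|Q_{t'}\|_\tau^2+h^2(|P_\tau|+\delta)^2\Big]+C\eta_\tau^2.
\end{aligned}
$$

For small $h$ we deduce

$$
\delta\le C\sqrt h\,\|Q_{t'}\|_\tau+Ch^{3/2}|P_\tau|+C\eta_\tau.\tag{3.12}
$$

By (3.5), $\|Q_{t'}\|_\tau\le C(|P_\tau|+\delta)+K\eta_\tau$. So for small $h$,

$$
\delta\le C\sqrt h\,|P_\tau|+K\eta_\tau.\tag{3.13}
$$

*Step 2.* We show that, for some $C_1$ depending only on $L,T$,

$$
\pi_\tau|P_\tau|\le C_1+K\eta_\tau\qquad\text{on }\{\tau<t'\}.\tag{3.14}
$$

We have $D_T=(P_T-\Gamma_{t',T}P_{t'})+\Gamma_{t',T}D_{t'}$. Hence (3.4), (3.3) and (3.13) imply

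$$
\|D_T\|_\tau\le Ch^{1/8}\sqrt{\pi_\tau}\,|P_\tau|+K\eta_\tau.
$$

Write $P_\tau=|P_\tau|p$, with $p$ an $\mathcal F_\tau$-measurable unit vector, and let $G_s=\Gamma_{\tau,s}p$. Then $\hat Y_T=P_T=|P_\tau|G_T+D_T$. By (3.3),

$$
E_\tau\{G_T\cdot\hat Y_T\}\ge|P_\tau|\,\|G_T\|_\tau^2-\|G_T\|_\tau\|D_T\|_\tau\ge(c-Ch^{1/8})\pi_\tau|P_\tau|-K\eta_\tau.
$$

On the other hand, the two terms $\pm\kappa G\cdot v$ cancel in Itô's formula for $G\cdot\hat Y$. The remaining drift is $-G\cdot(\hat f-\hat f_y\hat Y-\hat f_z\hat z)$. By (2.9), and by (3.2) with $q=1$ and $r=0$,

$$
E_\tau\{G_T\cdot\hat Y_T\}\le|\hat Y_\tau|+CE_\tau\int_\tau^T|G_s|ds\le|\hat Y_\tau|+C.
$$

Since $|\hat Y_\tau|\le2L$ on $\{\tau<t'\}$, the last two displays give (3.14) for small $h$.

*Step 3.* We improve (3.13) to

$$
\delta\le Ch^{5/4}|P_\tau|+K\eta_\tau.\tag{3.15}
$$

We split $\Omega$ into three events in $\mathcal F_\tau$. On $\{\tau=t'\}$ we have $\delta=0$. On $\{\tau<t',\ \pi_\tau|P_\tau|>2C_1\}$, estimate (3.14) forces $|P_\tau|\le K\eta_\tau$, and (3.15) follows from (3.13).

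It remains to consider $\{\tau<t',\ \pi_\tau|P_\tau|\le2C_1\}$. Put $\bar P=\Gamma_{\tau,t'}P_\tau$, so that $P_{t'}=\bar P+D_{t'}$. We use (3.6) where $|D_{t'}|\le|\bar P|$, and (3.5) elsewhere. This gives

$$
|Q_{t'}|\le Ch^{3/4}\sqrt{\pi_{t'}}\,|\bar P|^{3/2}+C|D_{t'}|+K\eta_{t'}.
$$

By (3.2) and $\kappa^2h\le1$, we have $E_\tau|\bar P|^3\le C|P_\tau|^3$. Since $\pi_{t'}|P_\tau|\le2C_1$, it follows that

$$
\|Q_{t'}\|_\tau\le Ch^{3/4}|P_\tau|+C\delta+K\eta_\tau.
$$

Insert this into (3.12) and absorb the term $C\sqrt h\,\delta$. This proves (3.15).

*Step 4.* On $[t,\tau)$, the terms containing $Q$ and $R$ in the equation for $P$ vanish by (2.8). Thus Lemma 1.2(i) gives

$$
\Big\|\sup_{t\le s\le\tau}|P_s-\Gamma_{t,s}P_t|\Big\|_t\le C\eta_t,\qquad\|P_\tau\|_t\le C(|P_t|+\eta_t).
$$

For $s\in[\tau,t']$ we have $P_s-\Gamma_{t,s}P_t=D_s+\Gamma_{\tau,s}(P_\tau-\Gamma_{t,\tau}P_t)$. By (3.15) and Lemma 1.2(i), the left side of $(\mathrm A_i)$ is therefore at most $Ch^{5/4}|P_t|+K\eta_t$. For small $h$ we have $Ch^{5/4}\le h^{9/8}$. ∎

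*Proof of Theorem 3.1.* The constant $C$ in Lemma 3.3 does not depend on $i$. Hence the thresholds for $h$ in Lemmas 3.3 and 3.4 do not depend on $i$ either. Since $h\le\kappa^{-2}$, all of them are met for $\kappa\ge\kappa_0(L,T)$.

Applying the two lemmas alternately, we obtain $(\mathrm A_{N-1}),\dots,(\mathrm A_0)$. Then (3.7) with $j=0$ and $k=N$, followed by Lemma 2.4, gives

$$
2V(\xi)=E|P_T|^2\le K(|P_0|^2+\eta_0^2)\le K\|\nabla V(\xi)\|^2.
$$

The last assertion follows from Lemma 2.3. ∎

## 4 Convergence of the Iterations

From now on we fix $\kappa\ge\kappa_0$. Since (2.5) involves the $\mathcal H^4$ norm, we follow [8] in keeping track of the fourth moment

$$M(\xi)\triangleq E|\Phi(\xi)|^4.$$

**Lemma 4.1** *There are $\mu\in(0,1]$, $K_1\ge1$ and $\bar\lambda\in(0,\frac1{2K_1}]$, depending only on $L,T,\kappa$, with the following property. If $M(\xi)<\infty$, $0<\lambda\le\bar\lambda$ and $\xi'=\xi-\lambda\nabla V(\xi)$, then*

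$$
V(\xi')\le(1-\mu\lambda)V(\xi)+K_1\lambda^3M(\xi),\qquad M(\xi')\le(1+K_1\lambda)M(\xi).\tag{4.1}
$$

*Proof.* By Theorem 3.1, we can choose $\mu$ with $\|\nabla V\|^2\ge3\mu V$ on $\mathcal H$. By (2.4) and (2.5),

$$
V(\xi')\le(1-3\mu\lambda+K\lambda^2)V(\xi)+K\lambda^2\sqrt{V(\xi)M(\xi)}.
$$

For small $\lambda$ we have $K\lambda^2\le\mu\lambda$. By Young's inequality, the last term is at most $\mu\lambda V(\xi)+K_1\lambda^3M(\xi)$. This proves the first estimate. By (2.4), $\|\Phi(\xi')\|_{L^4}\le(1+K\lambda)\|\Phi(\xi)\|_{L^4}$, which proves the second. ∎

**Theorem 4.2** *Let Assumption 1.1 hold, and let $\kappa\ge\kappa_0$, $0<\lambda\le\bar\lambda$ and $M(\xi^0)<\infty$. Define*

$$\xi^{k+1}\triangleq\xi^k-\frac\lambda{k+1}\nabla V(\xi^k).$$

*Then*

$$
\mathcal E(\xi^k)\le K\big[V(\xi^0)+M(\xi^0)\big](k+1)^{-\mu\lambda}.
$$

*Proof.* Since $K_1\lambda\le1$, (4.1) gives $M(\xi^k)\le(k+1)M(\xi^0)$. Put $\nu=\mu\lambda\le\frac12$. By concavity, $(k+2)^\nu\le(k+1)^\nu(1+\frac\nu{k+1})$. So (4.1) implies

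$$
(k+2)^\nu V(\xi^{k+1})\le(k+1)^\nu V(\xi^k)+K_1\frac{\sqrt{k+2}}{(k+1)^2}M(\xi^0).
$$

The last terms are summable in $k$. Now apply Lemma 2.3. ∎

For $\xi^0=0$ we have $|\Phi(\xi^0)|\le L(1+T)$. Taking $\lambda=\bar\lambda$, the number of steps needed for $\mathcal E\le\varepsilon^2$ is thus bounded by a polynomial in $1/\varepsilon$ that depends only on $L,T,\kappa$.

## 5 A Markovian Modification

### 5.1 Restarting by Regression

Let $\mathcal A$ be a nonempty class of Borel functions $\alpha:[0,T]\times\mathbb R^d\to\mathbb R^{m\times n}$ which are bounded by $\Lambda$ and $\Lambda$-Lipschitz in $x$. In this section $K$ may also depend on $\Lambda$. Set

$$
\varepsilon_{\mathcal A}^2\triangleq\inf_{\alpha\in\mathcal A}E\int_0^T|Z_t-\alpha(t,X_t)|^2dt.
$$

By (1.3), $\varepsilon_{\mathcal A}=0$ if $\mathcal A$ consists of all such functions and $\Lambda$ is large in terms of $L$.

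Fix a tolerance $\varepsilon>0$. Given $\xi=(y,z,v)$, we define a feedback control $\mathcal R\xi$ as follows. Choose $\alpha\in\mathcal A$ that minimizes

$$E\int_0^T|z_t-\alpha(t,X_t^\xi)|^2dt$$

to within $\varepsilon^2$. Let $y'$ be the projection of $y$ onto the ball of radius $L$, and let $\chi(y)\triangleq\min(1,(L+1-|y|)^+)$. Then

$$
\mathcal R\xi\triangleq(y',z',0),\qquad z'_t\triangleq\chi(Y'_t)\,\alpha(t,X'_t),
$$

where $(X',Y')$ solves (2.1) with this Lipschitz feedback.

**Lemma 5.1** *There is $K_2\ge1$, depending only on $L,T,\kappa,\Lambda$, such that for all $\xi\in\mathcal H$,*

$$
V(\mathcal R\xi)\le K_2\big[V(\xi)+\varepsilon_{\mathcal A}^2+\varepsilon^2\big],\qquad M(\mathcal R\xi)\le CV(\mathcal R\xi).
$$

*Proof.* While $|Y'|>L+1$ we have $dY'=-f\,dt$. Hence $|Y'|\le L+1+LT$ and $|\Phi(\mathcal R\xi)|\le C$. This gives the second estimate.

By Lemma 2.3, for every $\tilde\alpha\in\mathcal A$ the $L^2(dt\otimes d\mathbb P)$ norms of $z-\tilde\alpha(\cdot,X^\xi)$ and $Z-\tilde\alpha(\cdot,X)$ differ by at most $K\sqrt{V(\xi)}$. Also $|y'-Y_0|\le|y-Y_0|$. Therefore

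$$
|y'-Y_0|^2+E\int_0^T|Z_t-\alpha(t,X_t)|^2dt\le K\big[V(\xi)+\varepsilon_{\mathcal A}^2+\varepsilon^2\big].
$$

Since $\chi(Y_t)=1$,

$$|z'_t-Z_t|\le\Lambda\big(|X'_t-X_t|+|Y'_t-Y_t|\big)+|\alpha(t,X_t)-Z_t|.$$

Apply Lemma 1.2(i) to $(X'-X,Y'-Y)$, and use $Y_T=g(X_T)$. This gives the first estimate. ∎

A *cycle* consists of one application of $\mathcal R$, followed by $\ell$ descent steps $\xi\mapsto\xi-\lambda\nabla V(\xi)$.

**Theorem 5.2** *Let Assumption 1.1 hold and let $\kappa\ge\kappa_0$. There are $\ell$ and $\lambda$, depending only on $L,T,\kappa,\Lambda$, such that for every $\xi_0\in\mathcal H$ the control $\xi_j$ obtained after $j$ cycles satisfies*

$$
\mathcal E(\xi_j)\le K\big[2^{-j}V(\xi_0)+\varepsilon_{\mathcal A}^2+\varepsilon^2\big].
$$

*Proof.* Let $\lambda=s/\ell\le\bar\lambda$. Iterating (4.1) and using the second estimate of Lemma 5.1, we get

$$
V(\xi_{j+1})\le\big[e^{-\mu s}+CK_1s\lambda^2e^{K_1s}\big]V(\mathcal R\xi_j).
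$$

Choose $s$ so that the first term in the bracket is at most $1/(4K_2)$. Then choose $\ell$ so large that the same holds for the second term and $\lambda\le\bar\lambda$. By Lemma 5.1,

$$V(\xi_{j+1})\le\tfrac12\big[V(\xi_j)+\varepsilon_{\mathcal A}^2+\varepsilon^2\big].$$

Iterate this inequality and apply Lemma 2.3. ∎

### 5.2 The Markov Property

Call a continuous adapted process $S$ *Markovian* if, for all $t\le s$, $S_s$ is measurable with respect to the completed $\sigma$-field

$$\mathcal G^t_s\triangleq\sigma(S_t;\ \mathbf W_r-\mathbf W_t,\ t\le r\le s).$$

The next lemma is a variant of a standard fact (compare [13, Theorem 4.1]). We include the proof because our coefficients are only measurable.

**Lemma 5.3** *Let $S$ be Markovian. Consider a linear BSDE whose coefficients are bounded Borel functions of $(t,S_t)$ and whose terminal value is a square integrable function of $S_T$. Then every component $H$ of its solution, including the martingale integrands, is a Borel function of $(t,S_t)$, $dt\otimes d\mathbb P$-a.e.*

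*Proof.* Fix $t$. The BSDE can be solved on $[t,T]$ in the filtration $(\mathcal G^t_s)_{s\ge t}$, and by uniqueness this gives the same solution. The increments of $\mathbf W$ after $t$ are independent of $\mathcal F_t$. Therefore

$$H^\epsilon_t\triangleq\frac1\epsilon E_t\int_t^{(t+\epsilon)\wedge T}H_sds$$

is $\sigma(S_t)$-measurable. As $\epsilon\to0$, $H^\epsilon\to H$ in $L^2(dt\otimes d\mathbb P)$. Thus $H_t$ is $\sigma(S_t)$-measurable for a.e. $t$. It follows that $H$ equals its conditional expectation given $(t,S_t)$ on $[0,T]\times\Omega$. ∎

**Proposition 5.4** *Let $\xi^0=\mathcal R\xi_j,\ \xi^1,\dots,\xi^\ell$ be the controls in one cycle, and let*

$$S^k\triangleq(X^{\xi^0},Y^{\xi^0},\dots,X^{\xi^k},Y^{\xi^k}).$$

*Then $S^k$ is Markovian. The processes $(z^k,v^k)$ and the solution of (2.2) at $\xi^k$ are Borel functions of $(t,S^k_t)$. The dimension of $S^k$ is at most $(\ell+1)(d+m)$, whatever the values of $j$ and $\varepsilon$.*

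*Proof.* By construction, $S^0$ is Markovian and $(z^0,v^0)$ is a function of $(t,S_t^0)$. Suppose the same holds for $k$. Lemma 5.3 applies to (2.2), so by (2.3) the pair $(z^{k+1},v^{k+1})$ is a function of $(t,S^k_t)$. Given this input, (2.1) is a Lipschitz SDE. Solving it from time $t$ shows that $S^{k+1}$ is Markovian. ∎

We end with feedback controls that depend on $(X,Y)$, the form used for coupled equations in [11].

**Corollary 5.5** *Let Assumption 1.1 hold and let $\kappa\ge\kappa_0$. Let $\alpha(t,x,y)$ be bounded and Borel, and $C^1$ in $(x,y)$ with bounded derivatives. Consider (2.1) with initial value $y_0$ and $(z_t,v_t)=\alpha(t,X^\xi_t,Y^\xi_t)$. Suppose the loss is stationary with respect to $y_0$ and to all smooth compactly supported perturbations of $\alpha$. Then this control is $(Y_0,Z,0)$.*

*Proof.* For $(y,w)\in\mathcal H$, let $\Theta(y,w)$ be the control with initial value $y$ generated by the feedback $(z_t,v_t)=\alpha(t,X^\xi_t,Y^\xi_t)+w_t$. The map $\Theta$ is a bijection of $\mathcal H$, with Gâteaux differentiable inverse

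$$\xi\mapsto\big(y,\ (z,v)-\alpha(\cdot,X^\xi,Y^\xi)\big).$$

Let $S$ be the state process of $\Theta(y_0,0)$. It is Markovian. As in Lemma 2.1, $V\circ\Theta$ is locally Lipschitz and Gâteaux differentiable, and its gradient at $(y_0,0)$ is given by a linear BSDE whose data are functions of $(t,S_t)$. By Lemma 5.3, this gradient has the form $(p,\psi(t,S_t))$.

Perturbing $\alpha$ in a direction $\Delta\alpha$ gives the same linearized state equation as perturbing $w$ in the direction $\Delta\alpha(t,S_t)$. Stationarity therefore means that $p=0$ and

$$E\int_0^T\psi(t,S_t)\cdot\Delta\alpha(t,S_t)dt=0$$

for all smooth compactly supported $\Delta\alpha$. By density, $\psi(t,S_t)=0$ a.e. The chain rule for $V=(V\circ\Theta)\circ\Theta^{-1}$ now gives $\nabla V(\Theta(y_0,0))=0$, and Theorem 3.1 applies. ∎
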